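# The Computational Floor of Uniform Pareto Front Traversal in Regularized MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear scalarization covers a bi-objective Pareto front (PF) evenly when its weights are quantiles of the arc-length cumulative distribution function (CDF) $\Phi$. The SURF method of Jiang, Huang and Chen has an explicit $\Phi$ for bandits. For KL-regularized Markov decision processes (MDPs), it estimates $\Phi$ up to a discretization floor. We determine how much of such a floor is intrinsic, even for algorithms that see the whole MDP.

Let $\beta$ be the regularization strength and $\kappa$ the condition number of the traversal. We show how to cut the PF into $N$ arcs of equal length, up to relative error $\min\{N^{-2},\kappa^2N^{-3}\}$, in time near-linear in $N$. If $\beta\ge N^{-2}$, every inverse-polynomial error is attainable in near-linear time. Once $\beta$ may be polynomially smaller, both exponents are optimal under the Strong Exponential Time Hypothesis (SETH). Computing the single weight $\Phi^{-1}(1/2)$ to high precision is #P-hard even for $\kappa=O(1)$, and under SETH its cost is $\beta^{-1/2\pm o(1)}$ up to polynomial factors. All results hold for every fixed rational discount factor.

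## 1 Introduction

Multi-objective reinforcement learning often has to return a short list of policies that represents the available trade-offs. With two objectives, linear scalarization (LS) minimizes $wf_1+(1-w)f_2$ and returns a point $\mathbf f_{\rm PF}(w)$ of the PF. Jiang, Huang and Chen [1] describe this path by its speed, arc length and CDF:

$$v(w)=\|\mathbf f_{\rm PF}'(w)\|,\qquad s(w)=\int_0^w v,\qquad \Phi(w)=s(w)/s(1).$$

Their Rule 1 selects the weights $w_i=\Phi^{-1}(i/N)$. For bandits they give $v$ in closed form. For MDPs, $v$ depends on the unknown optimal policies, so their algorithm SURF estimates $\Phi$ iteratively. It reaches a CDF error of $O(N^{-2})$, which makes the arcs equal up to relative error $O(N^{-1})$. Its successor SURFACE [2] attains relative error $O(N^{-2})$ for two objectives under additional smoothness.

These floors come from particular reconstruction schemes. In a tabular MDP, each scalarized problem can be solved to exponential precision in polynomial time, and one might hope for the same with $\Phi$. We therefore ask:

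> *How evenly can **any** efficient algorithm divide the PF of a **fully known** MDP?*

The answer rests on the fact that arc length is a linear functional of the optimal scalarized value. Regularization makes that value analytic on pieces whose number scales as $\beta^{-1/2}$, so it can be integrated piece by piece. Conversely, a small MDP can test a different truth assignment on each of nearly that many pieces, and each satisfying assignment lengthens the PF. The contributions are as follows.

**C1) Algorithms below the known floors.** Section 3 attains relative error $\delta$ in time $N+\min\{\delta^{-1/2},(\kappa^2/\delta)^{1/3},\beta^{-1/2}\}$, up to factors polynomial in the input size (Theorem 1).

**C2) The exact floor.** Section 4 identifies, under SETH, all polynomial scalings of $(\delta,\beta,\kappa)$ that admit near-linear time. It also shows that the exponent in $\beta^{-1/2}$ is optimal (Theorems 2 and 3).

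**C3) A barrier between bandits and MDPs.** Evaluating $\Phi$ or $\Phi^{-1}$ is #P-hard on well-conditioned MDPs (Theorem 4). Unless $\mathrm{FP}=\#\mathrm P$, the bandit formula for $\Phi$ has no extension to MDPs that can be evaluated in polynomial time.

**Related Work.** The closest algorithms are those of [1, 2]. Approximating the PF of an MDP in the sense of dominance takes time polynomial in the input size and the inverse accuracy [3, 4]. Exact PFs can have superpolynomially many vertices [5], but this does not bound the cost of computing one weight.

The closest hardness result we know is that of Disser and Skutella [6]. They let a parametric flow enumerate candidate solutions, and deduce NP-hardness for counting the vertices of a planar projection of a polytope and for computing average arrival times. Our bounds concern smooth, well-conditioned fronts of regularized MDPs and give matching exponents.

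Several ingredients are borrowed. Encoding witnesses as bumps under an integral is Friedman's idea [7], and the tractability of analytic integrands is studied in [8]. Repeated folding, and its use to approximate quadratics, appear in [9, 10, 11]. We claim no novelty for that approximation. Lemma 1 is a form of Cauchy's perimeter formula, and the square-root count of pieces parallels the analysis of the sandwich algorithm [12]. The main new step is to place the bumps using only maxima and averages, which are the operations an MDP offers, at essentially the largest amplitude that the smoothness permits.

**Notation.** The discount factor $\gamma\in(0,1)$ is a fixed rational number, $H=1/(1-\gamma)$, and hidden constants may depend on $\gamma$. We write $\nu(w)=\sqrt{w^2+(1-w)^2}$. Running times refer to a random-access machine with bit cost.

## 2 Pareto Front Geometry through the Soft Value Function

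We use the bi-objective MDP of [1, Section 2.1]. It has states $\sigma\in\mathcal S$, actions $a\in\mathcal A$, transitions $\mathcal P$, initial distribution $\rho$, and rewards $r_1,r_2\in[-1,1]$. The regularizer is $\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ with $0<\beta\le1$ and $\pi_{\rm ref}>0$. Thus $\beta$ is measured relative to the reward range. All data are rational.

For $w\in\mathbb R$, the optimal values $V_\sigma(w)$ are the unique solution of the soft Bellman equation [13],

$$V_\sigma=\beta\log\sum_a\pi_{\rm ref}(a|\sigma)e^{Q_{\sigma a}/\beta},\qquad Q_{\sigma a}=wr_1(\sigma,a)+(1-w)r_2(\sigma,a)+\gamma\sum_{\sigma'}\mathcal P(\sigma'|\sigma,a)V_{\sigma'}. \tag{1}$$

The right-hand side is a $\gamma$-contraction, and the optimal policy is $\pi_w(a|\sigma)=\pi_{\rm ref}(a|\sigma)e^{(Q_{\sigma a}-V_\sigma)/\beta}$. Each $V_\sigma$ is a maximum over policies of affine functions of $w$, so it is convex and $2H$-Lipschitz. It is smooth by the implicit function theorem, and $V_\sigma'=\mathbb E_{a\sim\pi_w}Q'_{\sigma a}$.

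The negative of the optimal LS objective is $V=(1-\gamma)\sum_\sigma\rho(\sigma)V_\sigma$. We assume $s(1)>0$. With $v_{\min},v_{\max}$ the extreme speeds on $[0,1]$, we use the following variant of the condition number of [1]:

$$\kappa=\frac{v_{\max}}{v_{\min}}\sqrt{1+\|\Phi''\|_\infty}.$$

**Definition 1 (Uniform grid).** Let $N\ge2$ and $0<\delta\le1$. Weights $0=w_0<\dots<w_N=1$ are *$\delta$-uniform* if

$$\max_i\big|N\big(\Phi(w_{i+1})-\Phi(w_i)\big)-1\big|\le\delta .$$

This is the mass residual of [2] for uniform coverage. It implies $|\Phi(w_i)-i/N|\le\delta$.

The input consists of the MDP, $N$, $\delta$ and, optionally, an upper bound on $\kappa$, all in binary. Let $\Lambda$ be its bit length plus $\log(2+1/s(1))$.

**Lemma 1 (Arc length is linear in the value).** We have $v=\nu V''$ and

$$s(w)=\big[\nu V'-\nu'V\big]_0^w+\int_0^wV\nu^{-3}. \tag{2}$$

The boundary term needs only scalarized solves at $0$ and $w$, so the difficulty lies in the integral. The next lemma shows that the integrand is analytic wherever the values are close to affine.

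**Lemma 2 (Local analyticity).** Let $\theta=(1-\gamma)/16$. Suppose $c\in\mathbb R$ and $r>0$ satisfy

$$r\big(V_\sigma'(c+r)-V_\sigma'(c-r)\big)\le\beta\quad\text{for all }\sigma .$$

Then each $V_\sigma$ extends holomorphically to $|w-c|<\theta r$, where it differs from its tangent at $c$ by at most $\theta\beta$. In particular, $V_\sigma^{(j)}=O(\beta^{1-j})$ on $\mathbb R$ for each fixed $j\ge1$.

Both lemmas are proved in Appendix A.

## 3 Algorithm for Dividing the Pareto Front

The algorithm builds a surrogate $\hat s$ for the arc length and inverts it.

> **Algorithm 1.**
> 1. Build the cheapest of three surrogates.
>    - (a) In $s=\int\nu V''$, replace $\nu$ by its linear interpolant on $O(\delta^{-1/2})$ equal intervals.
>    - (b) In the integral in (2), replace $V$ by its quadratic interpolant on $O((\kappa^2/\delta)^{1/3})$ equal intervals.
>    - (c) Halve intervals until Lemma 2 applies to each. In the integral in (2), replace $V$ by an interpolant of degree $O(\Lambda)$ on each interval.
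> 2. For $0<i<N$, solve $\hat s(w_i)=i\hat s(1)/N$ by bisection.

**Theorem 1 (Upper bound).** Algorithm 1 deterministically returns a $\delta$-uniform grid in time

$$\Big(N+\min\big\{\delta^{-1/2},\ (\kappa^2/\delta)^{1/3},\ \beta^{-1/2}\big\}\Big)\,\mathrm{poly}(\Lambda).$$

Here $\kappa$ is the supplied bound, or $\infty$ if none is supplied.

The proof is in Appendix B.

**Remark 1 (Comparison with SURF).** For bounded $\kappa$, near-linear time gives relative arc error $O(N^{-3})$, and hence quantile error $O(N^{-3})$. Surrogates (a) and (b) use only accurate scalarized objective values. They differ from the interpolated CDF of SURF in that every evaluation of $\hat s$ makes a new scalarized solve.

## 4 Lower Bounds

SETH [14] states that for every $\eta>0$ there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$. The following reduction is unconditional.

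**Theorem 2 (Uniform grids decide satisfiability).** There is a constant $C=C(\gamma)$ with the following property. Let $\varphi$ be a CNF formula of fixed clause width on $n$ variables, with $n$ sufficiently large. Let $2\le N\le2^n$ and $1\le L\le 2^n$ be integers. In time $\mathrm{poly}(n)$ one can construct two MDPs and an accuracy $\delta$ with

$$\Lambda=\mathrm{poly}(n),\qquad \beta=2^{-2n-o(n)},\qquad \delta=NL\,2^{-4n-o(n)},\qquad \frac{v_{\max}}{v_{\min}}\le4,\qquad \kappa^2\le CL .$$

Given a $\delta$-uniform grid for each MDP, the satisfiability of $\varphi$ can be decided in time $N\,\mathrm{poly}(n)$.

Both MDPs have a uniform reference policy, an initial distribution of full support, and positive speed. They therefore meet the exploration and nonzero trade-off conditions of [1, Section 2.1].

**Theorem 3 (The computational floor).** Assume SETH.

(i) Fix $\lambda_\delta,\lambda_\beta>0$ and $\lambda_\kappa\ge0$. Consider the instances with

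$$\delta\ge N^{-\lambda_\delta},\qquad\beta\ge N^{-\lambda_\beta},\qquad\kappa^2\le CN^{\lambda_\kappa}.$$

A $\delta$-uniform grid can be computed for all of them in time $N^{1+o(1)}\mathrm{poly}(\Lambda)$ if and only if

$$\lambda_\beta\le2\qquad\text{or}\qquad\lambda_\delta\le\max\{2,\,3-\lambda_\kappa\}.$$

(ii) For no $\eta>0$ can $\delta$-uniform grids be computed in time $\beta^{-1/2+\eta}\mathrm{poly}(\Lambda)$, even when $N=2$ and $\kappa^2\le C$.

For weak regularization, the floor is thus $N^{-3}$ on well-conditioned problems and $N^{-2}$ in general. It disappears when $N$ reaches $\beta^{-1/2}$. The last result does not use SETH.

**Theorem 4 (Hardness of Rule 1).** Given an MDP with $\kappa^2\le C$ and an integer $p$ in unary, computing $\Phi^{-1}(1/2)$ to within $2^{-p}$ is #P-hard under polynomial-time Turing reductions. So is computing $\Phi(w)$ to within $2^{-p}$ at a given rational $w$.

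The construction divides the weights into cells of length $h\approx2^{-n}$, one per assignment. Each satisfying assignment raises the value function on its cell. Up to factors $2^{o(n)}$, the bump has height $Lh^3$ relative to $s(1)$, so by (2) it adds relative length $Lh^4$. Comparing the grid with that of a second MDP without bumps reveals this length. Appendix C gives the construction, and Appendix D proves Theorems 2–4.

## 5 Conclusion

The floors of SURF and SURFACE can be lowered for well-conditioned bi-objective MDPs. Under SETH, near-linear time reaches the exponents in $\min\{N^{-2},\kappa^2N^{-3}\}$ and no better, unless the regularization is strong enough to remove the floor. The obstruction is the computation of arc length, and it persists when the model is known and each scalarized problem is easy.

## References

[1] L. Jiang, C. Huang, L. Chen. SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619, 2026.

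[2] L. Jiang, P. Sattigeri, L. Chen. SURFACE: Preference distribution matching on Pareto fronts via scalarization steering. arXiv:2611.17484, 2026.

[3] C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS, 2000.

[4] K. Chatterjee, R. Majumdar, T. Henzinger. Markov decision processes with multiple objectives. STACS, 2006.

[5] K. Etessami, M. Kwiatkowska, M. Vardi, M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 2008.

[6] Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935.

[7] H. Friedman. The computational complexity of maximization and integration. *Advances in Mathematics*, 1984.

[8] A. Kawamura, N. Müller, C. Rösnick, M. Ziegler. Computational benefit of smoothness: Parameterized bit-complexity of numerical operators on analytic functions and Gevrey's hierarchy. *Journal of Complexity*, 2015.

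[9] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.

[10] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.

[11] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

[12] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.

[13] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.

[14] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 2001.

[15] L. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 1979.

## Appendix A. Geometry Analysis Details

### A.1 Proof of Lemma 1

At the optimizer, $V=-wf_1-(1-w)f_2$, and the envelope theorem gives $V'=f_2-f_1$. Hence

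$$\mathbf f_{\rm PF}=-\big(V+(1-w)V',\;V-wV'\big),\qquad \mathbf f_{\rm PF}'=V''\cdot(w-1,\;w),$$

so $v=\nu V''$. Direct differentiation gives $\nu''=\nu^{-3}$. Integrating $(\nu V'-\nu'V)'=\nu V''-\nu''V$ proves (2). ∎

We will also use that $2^{-1/2}\le\nu\le1$, $|\nu'|\le1$ and $1\le\nu''\le3$ on $[0,1]$.

### A.2 Proof of Lemma 2

Expectations are over $a\sim\pi_c(\cdot|\sigma)$. Set

$$X=\frac{r\big(Q'_{\sigma a}(c)-V'_\sigma(c)\big)}{\beta},\qquad u_\sigma(\zeta)=\frac{V_\sigma(c+r\zeta)-V_\sigma(c)-r\zeta V'_\sigma(c)}{\beta}.$$

Then $\mathbb EX=0$. For real $\zeta$, equation (1) is equivalent to $u=\Psi_\zeta(u)$, where

$$\Psi_\zeta(u)_\sigma=\log\mathbb Ee^Y,\qquad Y=\zeta X+\gamma\sum_{\sigma'}\mathcal P(\sigma'|\sigma,a)u_{\sigma'}.$$

Convexity and the hypothesis give $0\le u_\sigma(\pm1)\le1$ for all $\sigma$. Therefore $\mathbb Ee^{\pm X}\le e$, and $Z=|X|+1$ satisfies $\mathbb E(e^Z-1)\le2e^2-1<14$.

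Now let $\zeta$ and $u$ be complex with $|\zeta|\le\theta$ and $\|u\|_\infty\le\theta$. Then $|Y|\le\theta Z$, and comparing power series gives

$$\mathbb E|e^Y-1|\le14\theta,\qquad \mathbb E|e^Y-1-Y|\le14\theta^2 .$$

Since $|\mathbb EY|\le\gamma\theta$, the number $x=\mathbb Ee^Y-1$ satisfies $|x|\le\gamma\theta+14\theta^2\le\theta$. With the principal logarithm,

$$|\Psi_\zeta(u)_\sigma|\le|x|+|x|^2\le\gamma\theta+15\theta^2\le\theta,\qquad \sum_{\sigma'}\Big|\frac{\partial\Psi_\zeta(u)_\sigma}{\partial u_{\sigma'}}\Big|\le\frac{\gamma(1+14\theta)}{1-\theta}<1 .$$

Thus $\Psi_\zeta$ is a contraction of the polydisc $\|u\|_\infty\le\theta$, uniformly in $\zeta$. Its iterates from $0$ are holomorphic in $\zeta$ and converge uniformly, so their limit is holomorphic and bounded by $\theta$. For real $\zeta$ the limit is real, and it equals $u(\zeta)$ by uniqueness in (1).

Finally, $r=\beta/(4H)$ satisfies the hypothesis at every $c$, because $|V'_\sigma|\le2H$. Cauchy's estimate gives the derivative bounds. ∎

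## Appendix B. Proof of Theorem 1

**Evaluation.** For bounded rational $w$, value iteration computes $V_\sigma(w)$ to $p$ bits in time polynomial in $\Lambda$, $p$ and the length of $w$. A finite difference then gives $V'_\sigma(w)$, since $V_\sigma''=O(1/\beta)$. We have $V'(1)-V'(0)\in[s(1),\sqrt2s(1)]$, so repeated doubling of the precision yields a constant-factor estimate of $s(1)$.

The integral of a polynomial times $\nu^{-3}$ over a subinterval of $[0,1]$ is also computable in polynomial time. Indeed, the only singularities of $\nu^{-3}$ are $(1\pm\mathrm i)/2$, so its Taylor series converge geometrically on the four quarters of $[0,1]$. For a surrogate with $K$ pieces we store prefix sums in time $K\,\mathrm{poly}(\Lambda)$. Each later evaluation to $O(\Lambda)$ bits costs $\mathrm{poly}(\Lambda)$.

**Inversion.** Put $\bar s=s(1)/N$. Each surrogate below is $2^{O(\Lambda)}$-Lipschitz, vanishes at $0$, and satisfies

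$$\big|\hat s(y)-\hat s(x)-s(y)+s(x)\big|\le\tfrac{\delta}{10}\big(|s(y)-s(x)|+\bar s\big)\qquad(x,y\in[0,1]). \tag{3}$$

Bisection needs only a sign change. In $O(\Lambda)$ steps it finds $w_i$ with $|\hat s(w_i)-i\hat s(1)/N|\le\delta\bar s/10$. By (3), $|\hat s(1)/N-\bar s|\le0.15\delta\bar s$. Hence $G=s(w_{i+1})-s(w_i)$ satisfies

$$|G-\bar s|\le0.35\delta\bar s+0.1\delta\big(|G-\bar s|+2\bar s\big).$$

This gives $|G-\bar s|<\delta\bar s$, so the weights are increasing and $\delta$-uniform. It remains to establish (3).

**Surrogate (a).** Let $\nu_K$ interpolate $\nu$ linearly on $K=\lceil4\delta^{-1/2}\rceil$ equal intervals. Then $0\le\nu_K-\nu\le3/(8K^2)$, so $1\le\nu_K/\nu\le1+\delta/10$. Thus (3) holds for

$$\hat s(w)=\int_0^w\nu_KV''=[\nu_KV']_0^w-\int_0^w\nu_K'V'.$$

Since $\nu_K'$ is piecewise constant, the last integral is a weighted sum of increments of $V$.

**Surrogate (b).** If $V$ is replaced by $\tilde V$ in the integral in (2), then $|\hat s'-v|\le3\|\tilde V-V\|_\infty$. So (3) holds whenever

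$$\|\tilde V-V\|_\infty\le\tfrac{\delta}{30}(v_{\min}+\bar s). \tag{4}$$

From $V''=v/\nu$ and $s(1)\le v_{\max}$ we obtain

$$|V'''|\le2(1+\|\Phi''\|_\infty)v_{\max}\le2\kappa^2v_{\min}.$$

Quadratic interpolation on $K$ equal intervals has error at most $\|V'''\|_\infty K^{-3}$. Hence $K=\lceil(60\kappa^2/\delta)^{1/3}\rceil$ gives (4), with the term $\bar s$ absorbing rounding errors.

**Surrogate (c).** Let $W=\sum_\sigma V_\sigma$, and start from $[0,1]$. For a dyadic interval with center $c$ and length $\ell$, set $r=4\ell/\theta$ and estimate $r(W'(c+r)-W'(c-r))$ to within $\beta/4$. Accept the interval if the estimate is at most $3\beta/4$. Otherwise split it.

A split interval has $W'(c+r)-W'(c-r)\ge\beta/(2r)$. For fixed $\ell$, the windows $[c-r,c+r]$ cover each point at most $8/\theta+1$ times. The total increase of $W'$ on $\mathbb R$ is at most $4H|\mathcal S|$. So at most $\min\{1/\ell,\,O(|\mathcal S|\ell/\beta)\}$ intervals of length $\ell$ are split. Summing over dyadic $\ell$ gives $O(\sqrt{|\mathcal S|/\beta})$ intervals, at depth $O(\Lambda)$.

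On an accepted interval, Lemma 2 applies with radius $\theta r=4\ell$. Cauchy's estimate gives $|V^{(p)}|/p!\le(3\ell)^{-p}$ there for $p\ge2$. Interpolation at $p$ equally spaced nodes therefore has error at most $3^{-p}$, and it amplifies rounding errors by at most $2^p$. Some $p=O(\Lambda)$ gives (4). ∎

## Appendix C. Construction of the Hard MDPs

### C.1 A Circuit of Maxima and Averages

Let $\ell_t(w)=2tw-t^2=w^2-(w-t)^2$. A *gate* is a function of $w\in\mathbb R$ of one of two kinds:

- a leaf $\ell_t$ with $t\in[-1,2]$;
- the maximum of finitely many *options*, each a convex combination of earlier gates plus a constant in $[0,1]$.

The *height* of a gate is the length of its longest path to a leaf.

Let $b=\lceil\log_2n\rceil$ and $B=2^b$. We may assume that $\varphi$ has no empty or repeated clause. Prepend between $b$ and $2b$ variables, forced to zero by unit clauses, so that the variables form $k$ blocks of $b$ bits. Let $m=\mathrm{poly}(n)$ be the resulting number of clauses, and set

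$$d_j=2B^{-j},\qquad h=d_k,\qquad g=\frac{h^2}{20m}.$$

Then $k=O(n/\log n)$, $h\le2^{-n}$ and $h=2^{-n-o(n)}$.

The *cells* are the intervals $[ih,(i+1)h]\subset[0,2]$ with integer $i$. The *shifted cells* are their translates by $-h/2$. The *core* of either consists of the points within $3h/8$ of its center.

**Folding.** Call a function $z(w)$ *$d$-available*, where $0<d\le2$, if $w^2-z^2$ and $w^2-(z-d)^2$ are gates. For $0\le u\le d$, the identity

$$w^2-(z-u)^2=\Big(1-\frac ud\Big)(w^2-z^2)+\frac ud\big(w^2-(z-d)^2\big)+u(d-u) \tag{5}$$

shows that its left side is then an option. With $d'=d/B$, define

$$\tau_d(z)=d'-\operatorname{dist}\big(z,\{d',3d',\dots,(B-1)d'\}\big).$$

This map sends each $[qd',(q+1)d']$, $0\le q<B$, isometrically onto $[0,d']$. It is nonpositive outside $(0,d)$. Its breakpoints are multiples of $d'$, and each piece has the form $\pm z$ plus a multiple of $d'$. For all real $z$, with $q$ ranging over $\{0,\dots,B\}$,

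$$\tau_d(z)^2=\min_{q\text{ even}}(z-qd')^2,\qquad(\tau_d(z)-d')^2=\min_{q\text{ odd}}(z-qd')^2 .$$

By (5), two new gates therefore make $\tau_d(z)$ $d'$-available. Likewise, two new gates make $z-qd'$ $d'$-available for any $0\le q<B$.

**Assignments.** The function $z_0=w$ is $2$-available through two leaves. Put $z_j=\tau_{d_{j-1}}(z_{j-1})$. By induction, $z_j$ maps each $[id_j,(i+1)d_j]\subset[0,2]$ isometrically onto $[0,d_j]$.

The $j$th *digit* of a cell $I$ is the $q$ with $z_{j-1}(I)\subset[qd_j,(q+1)d_j]$. By the isometry property, the $B$ subintervals of an interval at level $j-1$ receive distinct $j$th digits. So cells correspond bijectively to digit strings, and hence to assignments. A cell is *satisfying* if its assignment satisfies $\varphi$.

A cell whose first $j$ digits vanish lies in $[0,d_j]$. In particular, all satisfying cells lie in $[0,2/B]$.

**Gates.** Let $P_0=w^2-(z_k-h/2)^2$. Define $P_1$ in the same way, starting from $z_0=w+h/2$. For $1\le j\le k$ and $0\le q<B$, let

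$$T_{j,q}=w^2-(y_{j,q}-h/2)^2,\qquad y_{j,q}=\tau_{d_{k-1}}\circ\dots\circ\tau_{d_j}\,(z_{j-1}-qd_j),$$

with no folds when $j=k$. For each clause, form the maximum of those $T_{j,q}$ for which giving block $j$ the value $q$ satisfies the clause. Let $F$ be the average of the $m$ clause gates, plus $g$.

The circuit has polynomial size and height $k+3$. Write $P=\max\{P_0,P_1\}$. The *home intervals* of $P_0$, $P_1$ and $F$ are the cores of the cells, of the shifted cells and of the satisfying cells, respectively.

**Lemma 3 (Circuit properties).** Let $X\in\{P_0,P_1,F\}$.

(i) On the cell with center $t$, $P_0=\ell_t$, and $F=\ell_t+g$ if the cell is satisfying. On the shifted cell with center $t$, $P_1=\ell_t$.

(ii) At every $w\in[0,1]$ outside the home intervals of $X$, we have $X\le P-g$.

(iii) Let $J$ be a home interval of $X$. At $X$ and at every gate below it, each option either equals the gate throughout $J$ or is smaller by at least $g$ throughout $J$.

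*Proof.* (i) The claims for $P_0$ and $P_1$ follow from the isometry property. If a cell has $j$th digit $q$, then $y_{j,q}$ maps it isometrically onto $[0,h]$, so $T_{j,q}=\ell_t$ on it. Otherwise $z_{j-1}-qd_j\notin(0,d_j)$ on the cell. Then $y_{j,q}\notin(0,h)$, and $T_{j,q}\le w^2-h^2/4\le\ell_t$. A clause gate thus equals $\ell_t$ if the clause is satisfied, and is at most $w^2-h^2/4$ otherwise. This proves (i), and also $F\le P_0+g$.

(ii) Let $r\le h/2$ be the distance from $w$ to the center of its cell. Then

$$P_0-P_1=(h/2-r)^2-r^2=h(h/4-r).$$

Note that $h^2/8\ge2g$. If $r\ge3h/8$, then $P_0\le P_1-2g$, and so $F\le P_1-g$. If $r\le h/8$, then $P_1\le P_0-2g$. Finally, on the core of a cell that violates a clause,

$$F\le P_0+g-\frac{h^2/4-9h^2/64}{m}\le P_0-g .$$

(iii) The gate $F$ has a single option. Consider any other relevant gate on the cell or shifted cell containing $J$. There, every intermediate function in the folding has the form $\pm w$ plus a multiple of $h/2$. So the gate and all its options are tangents $\ell_t$ with $t\in(h/2)\mathbb Z$. For clause gates this uses that the cell is satisfying.

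Two distinct such tangents have slopes differing by at least $h$. The gate minus an option is nonnegative on the whole cell. If this difference is not identically zero, it is therefore at least $h\cdot h/8\ge g$ on the core. ∎

### C.2 From the Circuit to Two MDPs

Add a top gate $\max\{P_0,P_1,F\}$, of height $k+4$. Create one state per gate, and an absorbing state with zero rewards.

- A leaf $\ell_t$ pays $(\ell_t(1),\ell_t(0))/4$ and moves to the absorbing state.
- At a gate of height $j$, an option $\sum_ip_iG_i+c$ becomes an action that pays $\gamma^jc/4$ in both objectives. It moves to $G_i$ with probability $p_i\gamma^{j-1-j_i}$, where $j_i$ is the height of $G_i$. Otherwise it moves to the absorbing state.

By induction, the unregularized optimal value of a gate $G$ of height $j$ is $\gamma^jG(w)/4$. The smallest of these scale factors is

$$\omega=\gamma^{k+4}/4=2^{-o(n)}.$$

Duplicate actions so that every state has the same number $|\mathcal A|=\mathrm{poly}(n)$, a multiple of $6$. At the top state, give the three options equally many copies. Take $\pi_{\rm ref}$ uniform.

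Add a *bandit state*. Half of its actions pay $(\beta,0)$, half pay $(0,\beta)$, and all move to the absorbing state. Its soft value is $\beta\psi(w)$, where $\psi(w)=\frac12+\log\cosh(w-\frac12)$.

Choose $\beta$ with $2^{-O(n)}\le\beta\le\omega g/n^2$, and put $\mu=L\beta^2/h^3$. Let $\rho$ be proportional to $1$ at the bandit state, to $\mu\beta$ at the top state, and to $\beta^3/|\mathcal S|$ at every other state. This defines $\mathcal M^1$.

To obtain $\mathcal M^0$, replace the copies of $F$ at the top state by equally many copies of $P_0$ and of $P_1$. No transition enters the top state, so all other soft values agree in the two MDPs.

Up to a common factor $\Theta(\beta)$, the function $V$ of $\mathcal M^\iota$, $\iota\in\{0,1\}$, equals

$$U_\iota=\psi+\mu V^\iota_{\rm top}+R,\qquad R''=O(\beta),\quad R'''=O(1), \tag{6}$$

where the bounds on the common remainder $R$ come from Lemma 2. This factor changes neither $\Phi$ nor $\kappa$. We therefore measure speed and length by $v_\iota=\nu U_\iota''$ and $s_\iota=\int v_\iota$.

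Call a quantity *negligible* if it is $e^{-\Omega(n^2)}$ in absolute value. The soft Bellman operator lies between the unregularized operator and that operator minus $\beta\log|\mathcal A|$. Hence all soft values, including the $Q_{\sigma a}$, lie between their unregularized counterparts and those minus $H\beta\log|\mathcal A|$. It follows that

$$\text{an option at least }g\text{ below its gate has probability at most }|\mathcal A|^He^{-\omega g/\beta}, \tag{7}$$

which is negligible.

**Lemma 4 (Conditioning).** On $[0,1]$, $U_\iota''=\psi''+O(L\beta/h)$ and $U_\iota'''=O(L)$. For large $n$, we have $1/2\le v_\iota\le2$ and $\kappa^2\le CL$.

*Proof.* Let $J$ be a home interval of $X\in\{P_0,P_1,F\}$. Apply $V'_\sigma=\mathbb EQ'_{\sigma a}$ to the gates up to $X$, in order of height. By Lemma 3(iii) and (7), all but negligible probability lies on options that equal the gate throughout $J$. Each level thus adds a negligible amount to the largest difference between soft and unregularized derivatives. So $V_X'$ differs negligibly on $J$ from its unregularized counterpart, which is constant.

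For a smooth function $f$ on $J$ and $0<x\le|J|/2$, Taylor's formula gives

$$\|f'\|_\infty\le2\|f\|_\infty/x+x\|f''\|_\infty .$$

Here $|J|=2^{-O(n)}$, and derivatives of fixed order are at most $2^{O(n)}$ by Lemma 2. Take $x$ to be the square root of a negligible bound on $\|f\|_\infty$. Two applications show that $V_X''$ and $V_X'''$ are negligible on $J$.

Now fix $w\in[0,1]$ and an action at the top state of either MDP. By Lemma 3(ii) and (7), either its probability is negligible or $w$ lies in one of its home intervals. In the second case, Lemma 3(i) and the argument above give $Q'=2\omega w+O(h)$, with $Q''$ and $Q'''$ negligible. Differentiating (1) now yields

$$V_{\rm top}''=\mathbb EQ''+\frac{\operatorname{Var}Q'}{\beta}=O\Big(\frac{h^2}\beta\Big),$$

$$V_{\rm top}'''=\mathbb EQ'''+\frac{3\operatorname{Cov}(Q',Q'')}{\beta}+\frac{\mathbb E(Q'-\mathbb EQ')^3}{\beta^2}=O\Big(\frac{h^3}{\beta^2}\Big).$$

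Substitution in (6) proves the first two claims. We have $L\beta/h\le Lh/n^2\le n^{-2}$ and $0.55\le\nu\psi''\le1$. Hence $1/2\le v_\iota\le2$ for large $n$, and $v_\iota'=O(L)$. This gives the bound on $\kappa$. ∎

**Lemma 5 (Extra length).** Suppose all satisfying cells lie in $[0,\xi]$, and put $\alpha=\mu\omega(gh/2+g^2/h)$. There are numbers

$$\alpha_I=\alpha\Big(1+O\Big(\xi+\frac{\beta\log|\mathcal A|}{\omega g}\Big)\Big),$$

one for each satisfying cell $I$, with the following property. If $w\in[0,1]$ lies in no satisfying core, then $s_1(w)-s_0(w)$ equals the sum of $\alpha_I$ over the satisfying cores to the left of $w$, up to a negligible error.

*Proof.* Let $\pi_F(w)$ be the total probability of the option $F$ at the top state of $\mathcal M^1$. Let $D=-\beta\log(1-\pi_F)\ge0$. Equation (1) gives

$$V^1_{\rm top}-V^0_{\rm top}=D+\beta\log\tfrac23,\qquad D'=\pi_F\big(Q_F'-(V^0_{\rm top})'\big).$$

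By Lemma 3(ii) and (7), $D$ and $D'$ are negligible outside the satisfying cores, and in particular at $0$. Since $s_1-s_0=\mu\int\nu D''$, integration by parts as in (2) proves the property with $\alpha_I=\mu\int_{\operatorname{core}I}D\nu^{-3}$.

Comparison with the unregularized values gives $D=\omega(F-P)_++O(\beta\log|\mathcal A|)$. At distance $r$ from the center of a satisfying cell, $F-P=g-h(r-h/4)_+$. Its positive part is supported in the core and has integral $gh/2+g^2/h$. Finally, $\nu^{-3}=1+O(\xi)$ on $[0,\xi]$. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

Take $\beta=\omega g/n^2$ and $\delta=N\alpha/100$. Then

$$\beta=2^{-2n-o(n)},\qquad\alpha=L2^{-4n-o(n)},\qquad\alpha\le Lh^4\le2^{-3n}.$$

Both MDPs have polynomial size and $s(1)=\Theta(\beta)$, so $\Lambda=\mathrm{poly}(n)$. Lemma 4 gives the conditioning. Lemma 5 with $\xi=2/B$ gives $\alpha_I=(1+o(1))\alpha$.

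Let $(w_i^0)$ and $(w_i^1)$ be $\delta$-uniform grids for the two MDPs. Round them to $n^2$ bits, which changes the arc lengths negligibly. If some $w_i^1$ lies in a satisfying cell, report that $\varphi$ is satisfiable. This check costs $\mathrm{poly}(n)$ per weight.

Otherwise, let $\Delta_i$ be the sum of $\alpha_I$ over the satisfying cores in $[w_i^1,w_{i+1}^1]$, and let $\Delta=\sum_i\Delta_i$. Define $\varepsilon_i=s_0(w_i^1)-s_0(w_i^0)$. Lemma 5, $\delta$-uniformity and $s_\iota(1)\le2$ give

$$\big|\varepsilon_{i+1}-\varepsilon_i-(\Delta/N-\Delta_i)\big|\le5\delta/N=\alpha/20 . \tag{8}$$

If $\varphi$ is unsatisfiable, then $|\varepsilon_{i+1}-\varepsilon_i|\le\alpha/20$ for every $i$.

Suppose $\varphi$ is satisfiable. In $\mathcal M^1$ we have $\Phi(2/B)\le1/4$ for large $n$, and $\Phi(w_i^1)\ge i/(2N)$. So $\Delta_i>0$ requires $i<N/2$, and there are at most $\lceil N/2\rceil\le2N/3$ such indices. The largest $\Delta_i$ therefore satisfies

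$$\Delta_i-\Delta/N\ge\Delta_i/3\ge(1-o(1))\alpha/3 .$$

By (8), $|\varepsilon_{i+1}-\varepsilon_i|>\alpha/4$ for this $i$.

It remains to estimate each $\varepsilon_i$ to within $o(\alpha)$ in polynomial time. Use

$$\hat\varepsilon_i=\nu(w_i^0)\big(U_0'(w_i^1)-U_0'(w_i^0)\big),$$

which needs two scalarized solves. Since $v_0\ge1/2$, we have $|w_i^1-w_i^0|\le2|\varepsilon_i|$. Together with $|\nu'|\le1$ and $\nu\ge2^{-1/2}$, this gives $|\hat\varepsilon_i-\varepsilon_i|\le3\varepsilon_i^2$.

Summing (8) from $\varepsilon_0=0$ gives $|\varepsilon_i|\le\Delta+N\alpha/20=O(2^n\alpha)$. The estimation error is thus $O(4^n\alpha^2)=o(\alpha)$. Hence $\varphi$ is satisfiable exactly when $\max_i|\hat\varepsilon_{i+1}-\hat\varepsilon_i|>\alpha/8$. ∎

### D.2 Proof of Theorem 3

(i) If either condition holds, one of the three terms in the minimum in Theorem 1 is $O(N)$.

Otherwise, put $\lambda=\min\{\lambda_\kappa,1\}$, and choose $\eta>0$ with

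$$\lambda_\beta>2+2\eta,\qquad\lambda_\delta>3-\lambda+4\eta .$$

Apply Theorem 2 with $N=\lceil2^{n/(1+\eta)}\rceil$ and $L=\lfloor N^\lambda\rfloor$. The resulting instances have

$$\beta=N^{-2-2\eta-o(1)},\qquad\delta=N^{-3+\lambda-4\eta-o(1)},\qquad\kappa^2\le CN^{\lambda_\kappa},$$

so they lie in the class for large $n$. An algorithm with running time $N^{1+o(1)}\mathrm{poly}(\Lambda)$ would decide satisfiability in time $2^{n/(1+\eta)+o(n)}$ for every fixed clause width. This contradicts SETH.

(ii) We may assume $\eta<1/2$. Apply Theorem 2 with $N=2$ and $L=1$. The supposed algorithm would decide satisfiability in time $2^{(1-2\eta)n+o(n)}$. ∎

### D.3 Proof of Theorem 4

Counting the solutions of a 3-CNF formula is #P-hard [15]. Let the formula have $n_0$ variables and $Z\le2^{n_0}$ solutions. Prepend $3n_0$ variables forced to zero, so that $n=4n_0$. Apply Appendix C with $L=1$ and $\beta=\omega g2^{-n}$, and take $N=2$ and $\delta=\alpha/50$.

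All satisfying cells lie in $[0,2^{1-3n_0}]$. Lemma 5 gives $\alpha_I=\alpha(1+O(2^{-3n_0}))$, and hence $\Delta=\alpha Z+o(\alpha)$.

Let $w^\iota$ approximate $\Phi^{-1}(1/2)$ for $\mathcal M^\iota$ to within $\delta/8$. This requires $O(n)$ bits. Since $\Phi'\le4$, the grid $(0,w^\iota,1)$ is $\delta$-uniform.

By Lemma 4, $v_\iota=\nu\psi''+O(2^{-n})$, and $\nu\psi''$ is symmetric about $1/2$. Therefore $w^\iota=1/2+O(2^{-n})$, and $v_0=2^{-1/2}+O(2^{-n})$ between $w^0$ and $w^1$.

All satisfying cells lie to the left of $w^1$, so $\Delta_0=\Delta$. Inequality (8) holds as before and gives

$$\big|s_0(w^0)-s_0(w^1)-\Delta/2\big|\le\alpha/20 .$$

Consequently,

$$\Big|\frac{\sqrt2\,(w^0-w^1)}{\alpha}-Z\Big|\le\frac1{10}+o(1),$$

and rounding recovers $Z$.

Finally, $1/4\le\Phi'\le4$ on these instances. Bisection therefore computes $w^\iota$ from $O(n)$ evaluations of $\Phi$ to $O(n)$ bits, which proves the second claim. ∎

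## Appendix E. Limitations

Theorem 3 is conditional on SETH. It determines the near-linear regime and the optimal power of $\beta$, but not the running time for every parameter choice. For $N=2$ and unrestricted $\beta$, Theorems 1 and 2 place the optimal exponent of $1/\delta$ in $[1/3,1/2]$ in general, and in $[1/4,1/3]$ for bounded $\kappa$.

The hard instances are worst-case constructions. Their regularization strength and some of their probabilities are exponentially small in the number of variables of the formula. The lower bounds concern equal arc lengths, as in Rule 1 of [1], and do not cover the different goal of equal chord lengths.
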